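# On Parameters of Coupled Nonlinear Dynamics from One Sampled Video: Identifiability, Aliasing, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for physical laws learned from video through an unknown encoder assume one degree of freedom, continuous time, and several velocities at each state. We remove these three assumptions for systems that come to rest. Under explicit conditions that hold generically, the sampled frames of one clip determine an analytic semilinear law in any dimension, up to a linear change of coordinates, for every smooth non-collapsed encoder. The frame rate may be arbitrarily far below the Nyquist rate. Among underdamped scalar laws, the only exceptions at generic frame rates are the linear oscillator and a one-parameter deformation of it. We also obtain pixel-to-parameter rates for an unknown $C^s$ renderer. With pixel noise $\sigma$ and a clip of logarithmic length, the coefficients of degree at most $p$ are recovered with error $\sigma^{1-p\kappa/s}$ up to logarithms, where $\kappa$ is the ratio of the fastest to the slowest decay rate. This exponent is minimax optimal for underdamped scalar laws and for a class of coupled laws in every dimension.

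## 1 Introduction

A camera can measure physical parameters if a state coordinate and a differential equation are learned together from its frames (Jaques et al., 2020; Garcia et al., 2025). The measurement is meaningful only if all fits to the same frames give the same parameters.

Wang et al. (2026a) proved such a guarantee for scalar linear oscillators, and Wang et al. (2026b) extended it to nonlinear scalar laws. Both argue that a curved coordinate adds a squared-velocity term to the law, and that three velocities at one state expose this term. The second paper leaves coupled systems and statistical pixel-to-parameter rates open. It also shows that finitely many compact trajectories cannot determine a coordinate map in dimension two or more.

Sampling raises further difficulties, even in one dimension. Two recorded frames almost never show the same state, so there is no same-state velocity coverage. Frequencies can also alias: $e^{-\gamma t}\cos(\varpi t)$ has the same samples at times $k\Delta$ when $\varpi$ is increased by $2\pi/\Delta$. We therefore ask: *what do the frames that a camera actually records determine about a coupled nonlinear law, and how accurately?*

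We answer this for a ring-down, the motion of a system that is disturbed and then settles. As the motion decays, the frames probe the rest state at every scale, and this replaces velocity coverage.

**Contributions.**
① We prove that one sampled ring-down identifies the law in any dimension, with a stability bound for finite clips.
② We show that nonlinearity removes the Nyquist limit. We classify the scalar exceptions completely, and give both an explicit and a generic criterion for coupled systems.
③ We prove upper and lower pixel-to-parameter bounds, jointly in noise level and clip length. They also give the renderer smoothness below which a coefficient ceases to be identifiable.

## 2 Sampled Setup and Identification Targets

**Observations.** A position $z(t)$ moves in an open ball $\Omega\subset\mathbb R^d$ centered at $0$. We observe
$$x_k=G(z_k)+\sigma g_k\in\mathbb R^D,\qquad z_k=z(k\Delta),\qquad k=0,1,\dots$$
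The frame interval $\Delta>0$ is known, the renderer $G$ is unknown, and the $g_k$ are independent standard Gaussian vectors. Sections 3 and 4 take $\sigma=0$.

**Declared dynamics.** Physical and fitted laws are semilinear:
$$z''=F(z,z'),\qquad F(z,v)=-A(z)v-b(z),\qquad b(0)=0. \tag{1}$$
The matrix $A$ and the vector $b$ are real analytic, and for the physical law they are analytic near $\overline\Omega$. No parametric form is required.

Write $\xi=(z,v)$, $\xi_k=\xi(k\Delta)$, $n=2d$, and $X=v\cdot\partial_z+F\cdot\partial_v$. The law is *regular* if the eigenvalues $\lambda_1,\dots,\lambda_n$ of $DX(0)$ have negative real parts and are linearly independent over $\mathbb Q$. Every underdamped scalar law is regular, where underdamped means that the eigenvalues are nonreal with negative real part. Set
$$\gamma_-=\min_j|\operatorname{Re}\lambda_j|,\qquad \gamma_+=\max_j|\operatorname{Re}\lambda_j|,\qquad \kappa=\gamma_+/\gamma_-,\qquad \mu_j=e^{\lambda_j\Delta}.$$

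We use Poincaré's linearization theorem (Arnold, 1988). If the eigenvalues of an analytic vector field at an equilibrium are distinct, lie in the open left half-plane, and satisfy no relation $m\cdot\lambda=\lambda_j$ with $m\in\mathbb N^n$, $|m|\ge2$, then there are local holomorphic coordinates $y$ in which
$$X=\sum_j\lambda_jy_j\partial_{y_j}.$$
These coordinates depend analytically on parameters in the nonlinear terms. We choose them so that conjugate eigenvalues have conjugate coordinates on real states.

A trajectory tending to $0$ has $y_j(t)=c_je^{\lambda_jt}$ for large $t$. We call it a *ring-down* if every $c_j$ is nonzero. Almost every initial state in the basin of attraction gives a ring-down.

**Encoder and sampled residual.** Let $\varphi$ be the time-$\Delta$ flow and let $\pi(z,v)=z$. If the two-frame map $\Pi=(\pi,\pi\circ\varphi)$ is invertible near $0$, then $\Psi=\pi\circ\varphi^2\circ\Pi^{-1}$ predicts each position from the preceding two. Hats denote the same objects for a fitted law. We use $\hat\Psi$ in place of centered differences, which are biased at fixed $\Delta$. An encoder $E$ induces the state map $f=E\circ G$.

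**Definition 2.1 (Report).** A *report* is a pair $(f,\hat F)$, defined near $0$, such that $f(0)=0$, $\Lambda=Df(0)$ is invertible, $\hat F$ has the form (1), and $D\hat\Pi(0)$ is invertible. Its residuals are
$$r_k=f(z_{k+2})-\hat\Psi\big(f(z_k),f(z_{k+1})\big).$$
The report is *exact* if $r_k=0$ for all large $k$. For an integer $s$, it is *$L$-bounded* if $f,\hat A,\hat b$ have $C^s$ norm at most $L$ on the ball of radius $1/L$, and $\|\Lambda^{-1}\|,\|D\hat\Pi(0)^{-1}\|\le L$.

The fitted law is thus at rest on the encoded rest frame, which we take as the latent origin. It is not assumed to be regular or stable.

**Identification target.** A linear change of coordinates preserves exactness. The target is therefore $F$ up to the action
$$\Lambda^*\hat F(z,v)=\Lambda^{-1}\hat F(\Lambda z,\Lambda v).$$
We write $\|\cdot\|_p$ for the largest absolute Taylor coefficient at $0$ of total degree at most $p$.

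## 3 The Ring-Down Core: Shifts, Identification, and Stability

### 3.1 Frequency Shifts

For $\nu\in\mathbb Z^n$ and $\omega\in\mathbb C$, define
$$X_{\nu,\omega}=\sum_j(\lambda_j+\mathrm i\omega\nu_j)\,y_j\partial_{y_j}.$$
At $\omega=2\pi/\Delta$, this field has the same time-$\Delta$ flow as $X$. Whenever $(z,X_{\nu,\omega}z)$ is a coordinate system at $0$, the identity
$$X_{\nu,\omega}^2z=F_{\nu,\omega}(z,X_{\nu,\omega}z) \tag{2}$$
defines a second-order law $F_{\nu,\omega}$, which need not be semilinear. The shift $\nu$ is *real* if $\nu_j=-\nu_l$ whenever $\lambda_j=\overline{\lambda_l}$.

**Definition 3.1 (Frame intervals).** Let $F$ be regular and $\omega=2\pi/\Delta$. The interval $\Delta$ is *nonresonant* if:

1. the numbers $\mu^m$, $m\in\mathbb N^n$, are distinct;
2. $D\Pi(0)$ is invertible;
3. $(z,X_{\nu,\omega}z)$ is a coordinate system at $0$ for every $\nu$.

It is *alias-free at order $p_0$* if, in addition, for every real $\nu\ne0$ the Taylor series of $F_{\nu,\omega}$ contains a term of total degree at most $p_0$ and of degree at least three in $v$.

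Only countably many intervals are resonant. Condition 1 fails only if $\Delta\,m\cdot\lambda\in2\pi\mathrm i\mathbb Z$ for some nonzero $m\in\mathbb Z^n$. The determinant in condition 2 is an entire function $\Delta^d+O(\Delta^{d+1})$. Each determinant in condition 3 is a polynomial in $\omega$ that is nonzero at $\omega=0$. For an underdamped scalar law, nonresonance means exactly that $\Delta\operatorname{Im}\lambda_1/\pi$ is irrational.

### 3.2 Identification from One Clip

**Theorem 3.2 (One-clip identification).** Consider one ring-down of a regular law in any dimension, sampled at an interval that is alias-free at some order. Every exact report with $f\in C^\infty$ satisfies
$$\Lambda^*\hat F=F,$$
and $f(z)-\Lambda z$ vanishes to infinite order at $0$. If $f$ is analytic, then $f(z)=\Lambda z$.

The equality of laws holds near $0$ and extends to their connected common domain. Every linear-coordinate invariant of $F$ is therefore identified, and a calibration that fixes $\Lambda$ identifies $F$ itself.

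The theorem is the limit of a statement about finitely many frames. Put
$$N=\#\{m\in\mathbb N^n:|m|<s\},\qquad k_\varepsilon=\Big\lceil\frac{\log(1/\varepsilon)}{s\gamma_-\Delta}\Big\rceil .$$

**Theorem 3.3 (Finite-window stability).** Consider one ring-down of a regular law, with $\Delta$ alias-free at order $p_0$. Fix $L$ and integers $p\ge1$ and $s>\kappa\max(p,p_0)$. There are $C,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every $L$-bounded report with $|r_k|\le L\varepsilon$ for $k_\varepsilon\le k<k_\varepsilon+N$ satisfies
$$\|f-\Lambda z\|_p+\|\Lambda^*\hat F-F\|_p\le C\varepsilon^{1-p\kappa/s}.$$

The residual is a smooth function on phase space, and each of its Taylor monomials contributes a different geometric sequence along the clip. Small residuals thus force small Taylor coefficients. The fitted vector field must then nearly commute with $\varphi$, which makes it nearly a frequency shift of $X$. A change of position coordinate adds only a term quadratic in velocity, so it cannot hide the higher velocity terms of a nonzero shift. Appendix B gives the proof.

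## 4 Beyond the Nyquist Limit: Which Laws Alias

### 4.1 Scalar Laws

**Theorem 4.1 (Classification of scalar aliasing).** Let $z''+a(z)z'+b(z)=0$ be an underdamped analytic law.

(i) Suppose that, for some constants $\delta,\alpha,c$, the law is
$$z''+(\delta+3cz)z'+\alpha z+c\delta z^2+c^2z^3=0. \tag{3}$$
Then at every nonresonant $\Delta$, each ring-down has exact analytic reports with infinitely many values of the invariant $\alpha$.

(ii) For every other such law there is an order $p_0$ at which all but countably many $\Delta>0$ are alias-free.

The case $c=0$ is the linear oscillator. For $c\ne0$, equation (3) is the second-order Riccati equation, and its aliases are realized by Möbius encoders.

To prove (ii), we observe that the obstructions to aliasing are rational functions of $\omega$. If they all vanish identically, we may expand them at $\omega=0$, although no frame rate corresponds to that value. The expansion produces a symmetry of the law, and this symmetry forces (3).

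### 4.2 Coupled Laws

Call a law *cubic modal* if, after a linear change of $z$ and up to terms of degree four, it reads
$$z_l''+\delta_lz_l'+\alpha_lz_l=N_l(z),\qquad l=1,\dots,d,$$
where each $N_l$ is a homogeneous cubic with a nonzero coefficient of $z_l^3$. Cross terms are arbitrary. Examples are the damped pendulum, the Duffing oscillator, and any structure with Rayleigh damping whose potential is even and has a positive definite quartic part.

**Theorem 4.2 (Cubic terms remove aliasing).**

(i) For a regular cubic modal law, every nonresonant $\Delta$ is alias-free at order $3$.

(ii) Let $F_\theta$, $\theta\in\mathbb R^P$, be a family of laws (1) whose Taylor coefficients of degree at most three are polynomial in $\theta$. Suppose that one member is regular and cubic modal. Then almost every member whose eigenvalues have negative real parts is regular, and for that member all but countably many $\Delta$ are alias-free at order $3$.

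Part (ii) covers the family in which all coefficients of degree at most three are free. It also covers networks of Duffing oscillators or pendula with free on-site coefficients and free spring and damper strengths, since the couplings can be set to zero.

**Example: a slowly filmed pendulum.** Film an underdamped pendulum at any interval incommensurable with its small-amplitude period. Theorems 3.2 and 4.2 identify its frequency and damping, however many swings occur between frames. Its linearization has infinitely many aliases at the same interval.

## 5 From Pixels to Parameters: Minimax Rates

We now observe $x_0,\dots,x_T$ with $\sigma>0$. A *model* consists of a law, an initial state, and a renderer $G\in C^s(\overline\Omega)$ with $DG(0)$ injective. A *neighborhood* of a model allows small changes in the coefficients of degrees $2,\dots,p$, in the initial state, and in $G$ in the $C^s$ norm. Noise and clip length enter through
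$$\varepsilon_*=\sigma+e^{-s\gamma_-T\Delta}.$$

**Estimator.** Let $\mathcal M_L$ consist of all models such that:

- $A,b,G$ have $C^s$ norm at most $L$;
- $DG(0)$ and $D\Pi(0)$ have smallest singular value at least $1/L$;
- all eigenvalues have real part at most $-1/L$;
- the position stays in $\Omega$, and $|\xi(t)|\le Le^{-t/L}$.

Choose a model in $\mathcal M_L$ that minimizes, to within $\sigma^2$, the squared pixel error on the frames $k\le T'=\min(T,\lceil\log^2(1/\sigma)\rceil)$. Call its law $\hat F$ and its renderer $\hat G$, and put $\Lambda=D\hat G(0)^+DG(0)$, where $+$ denotes the pseudoinverse. Invariants can be read directly from $\hat F$. If the calibration $DG(0)$ is known, then $\Lambda^*\hat F$ is itself an estimator.

**Theorem 5.1 (Upper bound).** Let the true law, trajectory, $\Delta$, $p$ and $s$ satisfy the hypotheses of Theorem 3.3. For each sufficiently large $L$ there are a neighborhood and a constant $C$ such that $\Lambda$ is invertible and
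$$\|\Lambda^*\hat F-F\|_p\le C\,\varepsilon_*^{\,1-p\kappa/s}\log(1/\varepsilon_*),$$
with probability tending to one as $\varepsilon_*\to0$, uniformly on the neighborhood.

Say that a law has a *fast coordinate* if some nonzero linear form $\ell$ satisfies $\ell(z(t))=O(e^{-\gamma_+t})$ on every ring-down. This holds for underdamped scalar laws, and for uncoupled underdamped oscillators with any $\kappa$. It also holds for coupled laws whose linear part splits into underdamped scalar oscillators, provided $\kappa\le2$, or $\kappa\le3$ if there are no quadratic terms. In each case $\ell$ is the coordinate of the most damped mode. Let $\kappa_*=\kappa$ if there is a fast coordinate, and $\kappa_*=1$ otherwise.

**Theorem 5.2 (Lower bound and smoothness threshold).** Fix a regular law, $\Delta>0$, and integers $p\ge2$, $s\ge1$. The following hold for almost every initial state in the basin, every renderer, and every neighborhood of the resulting model.

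(i) If $s>p\kappa_*$, there is $c>0$ such that every estimator, even one given $DG(0)$, has $\|\cdot\|_p$ error at least
$$c\,\varepsilon_*^{\,1-p\kappa_*/s}\log^{-3s}(1/\varepsilon_*)$$
with probability at least $1/2-o(1)$ at some model in the neighborhood.

(ii) If $s<p\kappa_*$, the neighborhood contains two models with different coefficients of degree $p$, the same $DG(0)$, and identical noiseless frames for all $k\ge0$.

When there is a fast coordinate and both theorems apply, the minimax error is therefore
$$\varepsilon_*^{\,1-p\kappa/s+o(1)}.$$
Dimension affects this exponent only through $\kappa$.

**Example: Duffing coefficients.** For an underdamped Duffing oscillator and $s\ge4$, the calibrated cubic coefficient has minimax exponent $1-3/s$. For the force $\alpha z+\beta_3z^3+\beta_5z^5$ with $\beta_3\ne0$ and $s\ge6$, the invariant $\beta_5/\beta_3^2$ has exponent $1-5/s$. Neither quantity is identifiable from a typical sampled ring-down under the $C^2$ assumption that suffices in continuous time.

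## 6 Discussion and limitations

One sampled ring-down can determine a coupled law without velocity coverage and at an arbitrarily low frame rate. The unknown renderer costs a power of the noise level, and the cost increases with the degree of the coefficient.

**Limitations.** The motion must settle, with every mode excited and with rationally independent eigenvalues. This excludes free fall, conservative motion, and distinct modes with equal decay rates. The renderer is fixed in time. Exact identification uses the infinite tail, and the finite-clip constants may be large when $d$ or $s$ is large or a resonance is near. For coupled laws we give sufficient conditions against aliasing, not a classification. Without a fast coordinate, our bounds only place the optimal exponent between $1-p\kappa/s$ and $1-p/s$. We make no claim about the cost of computing the estimator.

## References

- V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.
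- V. K. Chandrasekar, M. Senthilvelan, and M. Lakshmanan. Unusual Liénard-type nonlinear oscillator. *Physical Review E*, 72, 2005.
- A. Castañeda Garcia, J. Warchocki, J. van Gemert, D. Brinks, and N. Tomen. Learning physics from video: Unsupervised physical parameter estimation for continuous dynamical systems. *CVPR*, 2025.
- G. Haller and S. Ponsioen. Nonlinear normal modes and spectral submanifolds. *Nonlinear Dynamics*, 86, 2016.
- M. Jaques, M. Burke, and T. Hospedales. Physics-as-inverse-graphics. *ICLR*, 2020.
- M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 425, 2021.
- P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1, 1973.
- P. Scholl, A. Bacho, H. Boche, and G. Kutyniok. Symbolic recovery of differential equations: The identifiability problem. arXiv:2210.08342, 2022.
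- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Wang, W. Wang, K. Zhang, and M. Gong. Physics from video: Identifiability of time-invariant second-order ODEs under minimal trajectory conditions. *ICML*, 2026a. arXiv:2606.00115.
- W. Wang, Y. Wang, Z. Jiang, S. Xie, and M. Gong. On parameters of nonlinear scalar dynamics from video: Invariants, calibration, and identifiability. arXiv:2609.38877, 2026b.
- A. Yang, J. Axås, F. Kádár, G. Stépán, and G. Haller. Modeling nonlinear dynamics from videos. *Nonlinear Dynamics*, 2025.
- Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, and Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. *IEEE Transactions on Automatic Control*, 2024.

## A Extended related work

**Identifiability from video.** The closest results are those of Wang et al. (2026a,b), whose chain-rule observation appears below as (5). The first paper shows that one underdamped scalar linear clip suffices in continuous time. Its finite-sample bound assumes noise in the latent coordinate and retains an encoder-error term. The second paper uses bump functions to alter a coordinate map away from the data. Our lower bound places bumps on the data, in order to alter the law.

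**Aliasing.** For observed linear systems, Phillips (1973) showed that structural restrictions can remove aliasing. Zeng et al. (2024) give a Nyquist-type condition on the Koopman spectrum of an observed nonlinear system. Here the state is hidden, and semilinearity is the only structural restriction. The linearization of (3) by a logarithmic derivative is classical; see Chandrasekar et al. (2005) for the undamped case.

**Normal forms and single trajectories.** Ratios of decay rates govern the smoothness needed for uniqueness of invariant manifolds and Koopman eigenfunctions (Haller and Ponsioen, 2016; Kvalheim and Revzen, 2021). Yang et al. (2025) fit reduced models and normal forms to tracked videos. A smooth conjugacy class does not determine the force law, since regular laws with equal eigenvalues are locally conjugate. Scholl et al. (2022) study when a directly observed solution determines its equation. Separating exponentials by a Vandermonde system is Prony's idea, and the two-point lower-bound method is Le Cam's (Tsybakov, 2009).

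## B Proofs for the ring-down core

**Lemma B.1 (Taylor coefficients from samples).** Consider a ring-down of a regular law with $\Delta$ nonresonant. Let $\mathcal R$ have $C^s$ norm at most $B$ on a fixed ball around $0$ in phase space. Suppose $|\mathcal R(\xi_k)|\le B\varepsilon$ for $k_\varepsilon\le k<k_\varepsilon+N$. Then, for small $\varepsilon$,
$$\|\mathcal R\|_q\le CB\varepsilon^{1-q\kappa/s},\qquad 0\le q<s.$$

*Proof.* Expand $\mathcal R=\sum_{|m|<s}\mathcal R_my^m+O(B|y|^s)$, and put $k=k_\varepsilon$. Since $|y(\xi_{k+l})|^s=O(\varepsilon)$ for $l\ge0$,
$$\sum_{|m|<s}\big(\mathcal R_mc^m(\mu^m)^k\big)(\mu^m)^l=O(B\varepsilon),\qquad l=0,\dots,N-1.$$
The matrix of this system is a fixed Vandermonde matrix with distinct nodes. Hence $|\mathcal R_mc^m(\mu^m)^k|\le CB\varepsilon$. We have $c^m\ne0$ and
$$|\mu^m|^{-k}\le e^{|m|\gamma_+k\Delta}\le C\varepsilon^{-|m|\kappa/s}.$$
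This bounds the coefficients in $y$. Those in $\xi$ are fixed linear combinations of the coefficients in $y$ of no greater degree. ∎

### B.1 Proof of Theorem 3.3

Let $q$ be either $p$ or $p_0$, and put $\eta=\varepsilon^{1-q\kappa/s}$. Write $U\approx V$ when $\|U-V\|_q=O(\eta)$. For maps fixing $0$, composition and inversion are Lipschitz operations on $q$-jets, provided the jets and the relevant inverse linear parts are bounded. All bounds below are uniform over $L$-bounded reports.

**Step 1: the residual has a small jet.** By the inverse function theorem, $\hat\Psi$ has bounded $C^s$ norm on a fixed ball. So does
$$\mathcal R=f\circ\pi\circ\varphi^2-\hat\Psi\circ(f\times f)\circ\Pi. \tag{4}$$
Since $\mathcal R(\xi_k)=r_k$, Lemma B.1 gives $\mathcal R\approx0$. The rest of the proof concerns only jets. We may therefore replace $f$ by its Taylor polynomial of degree $\max(p,p_0)$, which makes all maps analytic.

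**Step 2: the sampled flows are nearly conjugate.** The map
$$\Theta=\hat\Pi^{-1}\circ(f\times f)\circ\Pi$$
is a local diffeomorphism fixing $0$, and $\pi\circ\Theta=f\circ\pi$. The definitions give
$$\hat\Pi\circ\Theta\circ\varphi-\hat\Pi\circ\hat\varphi\circ\Theta=(0,\mathcal R).$$
Hence $\psi=\Theta^{-1}\circ\hat\varphi\circ\Theta$ satisfies $\psi\approx\varphi$.

**Step 3: the fitted field is nearly a shift.** Let $Y$ be the pullback of $\hat X$ by $\Theta$. It vanishes at $0$, and its time-$\Delta$ flow is $\psi$. Thus $D\psi\,Y=Y\circ\psi$. Because $Y(0)=0$, the $q$-jet of this identity involves only the $q$-jets of $Y$ and $\psi$.

In the coordinates $y$ we have $\varphi(y)=(\mu_jy_j)_j$. The coefficient $Y_{j,m}$ of $y^m\partial_{y_j}$ therefore satisfies
$$(\mu^m-\mu_j)Y_{j,m}=O(\eta),\qquad |m|\le q.$$
By nonresonance, $Y\approx\sum_j\hat\lambda_jy_j\partial_{y_j}$, where $\hat\lambda_j=Y_{j,e_j}$.

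The identity $\exp(\Delta DY(0))=D\psi(0)$ now gives $e^{\hat\lambda_j\Delta}=\mu_j+O(\eta)$. For small $\varepsilon$, it follows that
$$Y\approx X_{\nu,\omega},\qquad \omega=2\pi/\Delta,$$
for a unique $\nu\in\mathbb Z^n$. This shift is determined by $DY(0)$, so it is the same for both values of $q$. It is real because $Y$ is real. It belongs to a fixed finite set because $DY(0)$ is bounded.

**Step 4: the shift is zero and the encoder is nearly linear.** Since $\pi\circ\Theta=f\circ\pi$, the fitted equation reads $Y^2f(z)=\hat F(f(z),Yf(z))$. By the chain rule, $Y^2z=F^f(z,Yz)$, where
$$F^f(z,v)=Df(z)^{-1}\Big(\hat F\big(f(z),Df(z)v\big)-D^2f(z)[v,v]\Big). \tag{5}$$
Step 3 gives $(z,Yz)\approx(z,X_{\nu,\omega}z)$ and $Y^2z\approx X_{\nu,\omega}^2z$. By (2) and condition 3 of Definition 3.1,
$$F^f\approx F_{\nu,\omega}.$$

The function $F^f$ has degree at most two in $v$. Take $q=p_0$. If $\nu\ne0$, then $F_{\nu,\omega}$ has a nonzero coefficient of velocity degree at least three, and that coefficient must be $O(\eta)$. Only finitely many $\nu$ occur, so this is impossible for small $\varepsilon$. Hence $\nu=0$.

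Now take $q=p$, so that $F^f\approx F$. The terms quadratic in $v$ show that the coefficients of $Df^{-1}D^2f$ through degree $p-2$ are $O(\eta)$. Thus $f\approx\Lambda z$. The $p$-jet of (5) depends on $f$ only through its $p$-jet, so $\Lambda^*\hat F\approx F^f\approx F$. ∎

**Uniformity.** The constants depend on the true system only through its linear part, its linearizing chart, the entry time into that chart, bounds above and below on the $|c_j|$, and finitely many nonzero coefficients of the laws $F_{\nu,\omega}$. They can therefore be chosen uniformly on a small neighborhood in the sense of Section 5.

### B.2 Proof of Theorem 3.2

Fix $p$ and choose $s>\kappa\max(p,p_0)$. The report is $L$-bounded for some $L$. Apply Theorem 3.3 and let $\varepsilon\to0$. Since $p$ is arbitrary, the Taylor series of $f-\Lambda z$ and $\Lambda^*\hat F-F$ vanish. Analyticity gives the remaining claims. ∎

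## C Proofs for the aliasing results

### C.1 Proof of Theorem 4.1(i)

Let $\lambda$ be an eigenvalue, and put $\hat\lambda=\lambda+2\pi\mathrm ij/\Delta$ with $j\in\mathbb Z$. By nonresonance, $e^{\hat\lambda\Delta}=e^{\lambda\Delta}$ is not real. The law (3) with the same $\delta,c$ and with $\hat\alpha=|\hat\lambda|^2$ is therefore underdamped and has an invertible two-frame map. If $c=0$, take $f(z)=z$.

If $c\ne0$, the substitution $z=w'/(cw)$ turns (3) into $w'''+\delta w''+\alpha w'=0$. The solutions near rest come from $w=1+\operatorname{Re}(Ce^{\lambda t})$. Write $1/\lambda=\ell_1+\mathrm i\ell_2$, where $\ell_2\ne0$, and put $\zeta(t)=\ell_2\lambda Ce^{\lambda t}$. Then
$$z=M_\lambda\Big(\frac{\operatorname{Re}\zeta}{1-\operatorname{Im}\zeta}\Big),\qquad M_\lambda(u)=\frac{u}{c(\ell_2+\ell_1u)}.$$
The sequence $\zeta(0)e^{\lambda k\Delta}$ is unchanged when $\lambda$ is replaced by $\hat\lambda$. Hence $f=M_{\hat\lambda}\circ M_\lambda^{-1}$ gives an exact report. Finally, $\hat\alpha\to\infty$ as $j\to\infty$. ∎

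### C.2 Proof of Theorem 4.1(ii)

The real shifts are the multiples of $\nu=(1,-1)$, and $F_{j\nu,\omega}=F_{\nu,j\omega}$. By formal inversion in (2), each Taylor coefficient of $F_{\nu,\omega}$ is a rational function of $\omega$, regular at $0$. If one coefficient of velocity degree at least three is not identically zero, it has finitely many zeros, and (ii) follows.

Suppose instead that all these coefficients vanish identically. We derive (3). Primes now denote derivatives in $z$.

**Step 1: expansion at $\omega=0$.** Write $F_{\nu,\omega}=\sum_{j\ge0}\omega^jP_j(z,v)$, where $P_0=F$ and $\deg_vP_j\le2$. Write $X_{\nu,\omega}=X+\omega S$, and let $u=Sz$. Since $S$ commutes with $X$,
$$S=u\,\partial_z+(Xu)\,\partial_v.$$
Equation (2) becomes
$$F+2\omega Xu+\omega^2Su=F_{\nu,\omega}(z,v+\omega u).$$
With $Q=P_1/2$, its coefficients of $\omega,\omega^2,\omega^3$ give
$$Xu=Q-\tfrac12au, \tag{6}$$
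$$uu_z+(Xu)u_v=P_2+2Q_vu, \tag{7}$$
$$0=P_3+(P_2)_vu+Q_{vv}u^2. \tag{8}$$
Applying $S$ to $X^2z=F$ gives the variational equation
$$X(Xu+au)+b'u=0. \tag{9}$$
Substituting (6) into (9), we obtain
$$\big(\tfrac12a'v+b'-\tfrac14a^2\big)u=-XQ-\tfrac12aQ. \tag{10}$$
The factor on the left is nonzero at the origin, because the law is underdamped. Thus $u$ is a rational function of $v$ over the field $\mathbb M$ of meromorphic germs in $z$.

**Step 2: $u$ is affine in $v$.** If $Q_{vv}\ne0$, then (8) shows that $u$ has no finite pole in $v$. Comparing degrees in (8) then gives $\deg_vu\le1$.

Assume now that $Q_{vv}=0$. The right side of (10) then has degree at most two in $v$. There are two cases.

*Case $a'\equiv0$.* Here $u=u_2v^2+u_1v+u_0$. The coefficients of $v^3$ and $v^2$ in (6) give $u_2'=0$ and $u_1'=\frac32au_2$. The coefficient of $v^3$ on the left of (7) is then
$$u_2u_1'-au_2^2=\tfrac12au_2^2.$$
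The right side of (7) has degree at most two. Since $a>0$, we get $u_2=0$.

*Case $a'\not\equiv0$.* Here $u$ is an affine function of $v$ plus $g/(v-v_0)$, where
$$g\in\mathbb M,\qquad v_0=\frac{a^2-4b'}{2a'}.$$
Suppose $g\ne0$. The right side of (6) has at most a simple pole at $v_0$, so the double pole of $Xu$ must vanish. This gives
$$v_0v_0'+av_0+b=0.$$
By (6), the triple pole on the left of (7) has coefficient $g^2(v_0'+a/2)$, which must also vanish. Hence $v_0'=-a/2$. In particular $v_0$ is holomorphic at $0$, and $b=-av_0/2$. But $v_0(0)\ne0$, because its numerator is nonzero at $0$, and $a(0)>0$. This contradicts $b(0)=0$. Thus $g=0$.

**Step 3: solving for the law.** Insert $u=u_1(z)v+u_0(z)$ into (9). The four powers of $v$ give
$$u_1''=0,\qquad u_0''=2au_1',\qquad a'u_0=3bu_1',\qquad b'u_0=bu_0'.$$
The last equation gives $u_0=\chi b$ for a constant $\chi$.

If $\chi=0$, the third equation makes $u_1$ constant, so $S=u_1X$. Then $\mathrm i\nu=u_1\lambda$, which is impossible because $\lambda_1+\lambda_2\ne0$ and $\nu\ne0$.

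We may therefore define the constant $c=u_1'/\chi$. The middle two equations become $b''=2ca$ and $a'=3c$. Integrating with $b(0)=0$ gives (3). ∎

### C.3 Proof of Theorem 4.2

**The cubic obstruction.** Consider a regular cubic modal law and one of its modes $l$. Label the eigenvalues of that mode $\lambda_1,\lambda_2$. Let $\beta\ne0$ be the coefficient of $z_l^3$ in $N_l$. Put $\hat\lambda_j=\lambda_j+\mathrm i\omega\nu_j$ and
$$P(t)=(t-\lambda_1)(t-\lambda_2),\qquad \hat P(t)=(t-\hat\lambda_1)(t-\hat\lambda_2).$$
The linearizing map has no quadratic terms. After rescaling $y_1,y_2$, its restriction to their plane satisfies
$$z_l=y_1+y_2+\beta\sum_{m_1+m_2=3}\binom3{m_1}\frac{y^m}{P(m\cdot\lambda)}+O(|y|^4).$$
By (2), the cubic part of the $l$-th component of $F_{\nu,\omega}$ is the cubic part of $\hat P(X_{\nu,\omega})z_l$.

On the line $y_1=-y_2$ in this plane, the position vanishes to first order. The $l$-th shifted velocity is $(\hat\lambda_1-\hat\lambda_2)y_1$ to first order, and the others vanish. The coefficient of $v_l^3$, multiplied by $(\hat\lambda_1-\hat\lambda_2)^3/\beta$, is therefore
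$$\frac{\hat\lambda_1(3\hat\lambda_1-\hat\lambda_2)}{\lambda_1(3\lambda_1-\lambda_2)}
-\frac{3\hat\lambda_1(\hat\lambda_1+\hat\lambda_2)}{\lambda_1(\lambda_1+\lambda_2)}
+\frac{3\hat\lambda_2(\hat\lambda_1+\hat\lambda_2)}{\lambda_2(\lambda_1+\lambda_2)}
-\frac{\hat\lambda_2(3\hat\lambda_2-\hat\lambda_1)}{\lambda_2(3\lambda_2-\lambda_1)}.$$
This quadratic form in $(\hat\lambda_1,\hat\lambda_2)$ factors as
$$\frac{6(\lambda_2-\lambda_1)}{\lambda_1+\lambda_2}
\left(\frac{\hat\lambda_1}{\lambda_1}-\frac{\hat\lambda_2}{\lambda_2}\right)
\left(\frac{\hat\lambda_1}{3\lambda_1-\lambda_2}-\frac{\hat\lambda_2}{3\lambda_2-\lambda_1}\right). \tag{11}$$

**Part (i).** A nonzero real shift changes the frequency of some underdamped mode. For that mode, write $\lambda_{1,2}=-\gamma\pm\mathrm i\varpi$ and $\hat\lambda_{1,2}=-\gamma\pm\mathrm i\hat\varpi$, with $\hat\varpi\ne\varpi$. Since $\gamma>0$, the first bracket in (11) is nonzero. The second vanishes only if $\hat\varpi=2\varpi$. In that case $\varpi\Delta\in2\pi\mathbb Z$, so $\mu_1=\mu_2$ and $\Delta$ is resonant.

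**Part (ii).** At the regular cubic modal member, take any nonzero $\nu\in\mathbb Z^n$, real or not, and a mode on which it is nonzero. By regularity, $(\lambda_1,\lambda_2)$ and $(\nu_1,\nu_2)$ span $\mathbb C^2$. Neither bracket in (11) can therefore vanish for all $\omega$.

Let $U\subset\mathbb C^P$ be the set of parameters with distinct eigenvalues and no relation $m\cdot\lambda=\lambda_j$ with $m\in\mathbb N^n$, $|m|\in\{2,3\}$. It is the complement of the zero set of a nonzero polynomial, so it is connected. The orderings of the eigenvalues form a finite covering $\widetilde U\to U$. Each component of $\widetilde U$ contains a point over the cubic modal member.

Fix $\nu\ne0$, and expand the coefficients of the pure velocity cubics in $F_{\nu,\omega}$ in powers of $\omega$. This gives holomorphic functions on $\widetilde U$, because the required $3$-jets are locally holomorphic and do not depend on the scaling of the $y_j$. By the first paragraph, these functions do not all vanish on any component. The real parameters lying under their common zeros thus form a null set.

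The same argument applies to $m\cdot\lambda$ for each nonzero $m\in\mathbb Z^n$. Outside a countable union of null sets, the eigenvalues are rationally independent, and every $\nu\ne0$ has a cubic obstruction that is a nonzero rational function of $\omega$. Each obstruction excludes only finitely many $\Delta$. ∎

## D Proofs for the minimax rates

### D.1 Proof of Theorem 5.1

Choose $L$ and the neighborhood so that all true models lie in $\mathcal M_L$ and the constants of Appendix B are uniform. Put $\varepsilon=\varepsilon_*\log(1/\varepsilon_*)$. For small $\varepsilon_*$ we have $k_\varepsilon+N+1\le T'$.

Let $\tilde z_k$ be the positions of the fitted model, and let $g$ collect the noise in the frames used. Comparison with the true model gives
$$\max_{k\le T'}|\hat G(\tilde z_k)-G(z_k)|\le\sigma(2|g|+1).$$
With probability tending to one, $|g|^2\le2D(T'+1)$, and the right side is then $O(\varepsilon)$. We work on this event. The frame $k=T'$ shows that $\hat G(0)-G(0)=o(1)$.

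**Constructing a state map.** Put $J=D\hat G(0)^+$ and $H=J(\hat G-\hat G(0))$. Since $DH(0)=I$, the map $H$ has an inverse of bounded $C^s$ norm on a fixed ball. Define
$$f_0=H^{-1}\circ J\big(G-\hat G(0)\big).$$
Then $f_0(0)=o(1)$, and $f_0(z_k)-\tilde z_k=O(\varepsilon)$ for $k_\varepsilon\le k\le T'$. The fitted positions obey their three-frame relation exactly, so the residuals of $(f_0,\hat F)$ are $O(\varepsilon)$.

**Centering.** Apply Lemma B.1 with $q=0$ to (4), with $f_0$ in place of $f$. The state $\hat\xi=\hat\Pi^{-1}(f_0(0),f_0(0))$ then satisfies $\hat\varphi(\hat\xi)-\hat\xi=O(\varepsilon)$. We have $\hat\xi=o(1)$, and $D\hat\varphi(0)-I$ is uniformly invertible on $\mathcal M_L$. Hence $\hat\xi$ and $f_0(0)$ are $O(\varepsilon)$.

The centered map $f=f_0-f_0(0)$ therefore still has residuals $O(\varepsilon)$. Its derivative is $Df(0)=\Lambda+O(\varepsilon)$.

**Non-collapse.** The function $\hat G\circ f-G$ is $O(\varepsilon)$ on the sampled window. Lemma B.1 with $q=1$ gives
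$$D\hat G(0)Df(0)=DG(0)+o(1).$$
Since $DG(0)$ is uniformly injective, $Df(0)^{-1}$ is bounded.

Thus $(f,\hat F)$ satisfies the hypotheses of Theorem 3.3 with a fixed larger value of $L$. Replacing $Df(0)$ by $\Lambda$ costs only $O(\varepsilon)$. The error is $O(\varepsilon^{1-p\kappa/s})$, which proves the claim. ∎

### D.2 Proof of Theorem 5.2

Write $\tau_k=e^{-\gamma_-k\Delta}$ and $z_\infty=0$.

**Lemma D.1 (Separation of frames).** For almost every initial state in the basin there is $c>0$ such that the balls $B(z_k,\rho_k)$, with $\rho_k=c\tau_k(k+1)^{-3}$, are disjoint and lie in $\Omega\setminus\{0\}$.

*Proof.* By rational independence, the rate $\gamma_-$ belongs to exactly one real eigenvalue or one conjugate pair. Let $\lambda_1$ be such an eigenvalue. For some vector $r\ne0$ and some $\vartheta\in(0,1]$,
$$z_k=\operatorname{Re}(c_1\mu_1^kr)+O(\tau_k^{1+\vartheta}).$$
Choose a nonzero component $r_i$. For $l\in\{k+1,\dots,2k,\infty\}$, put $w_{k,l}=r_i(\mu_1^k-\mu_1^l)$, with $\mu_1^\infty=0$. Then $|w_{k,l}|\asymp\tau_k$.

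Suppose $\lambda_1$ is nonreal. Within a bounded set of values of $c_1$, the inequality
$$|\operatorname{Re}(c_1w_{k,l})|\le k^{-3}|w_{k,l}|$$
holds on a set of area $O(k^{-3})$. These areas are summable over the indicated pairs $(k,l)$. By the Borel–Cantelli lemma, almost every $c_1$ satisfies only finitely many of the inequalities. If $\lambda_1$ is real, the same is true whenever $c_1\ne0$.

The map from initial states to amplitudes is a local diffeomorphism, and $z_l=O(\tau_k^2)$ for $l>2k$. For almost every initial state, it follows that
$$|z_k-z_l|\ge c'\tau_k(k+1)^{-3}\qquad(k<l\le\infty) \tag{12}$$
for all large $k$.

Each $z_k-z_l$ is an analytic function of the initial state on the connected basin, with nonzero derivative at $0$. Almost every initial state therefore has $z_k\ne z_l$ for all $k<l\le\infty$. Since $z_l\to0$, decreasing $c'$ makes (12) hold for every $k$. The closure of the trajectory is compact in $\Omega$, so a sufficiently small $c$ completes the proof. ∎

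**Step 1: perturbing the law.** Let $\ell$ be a fast coordinate if one exists, and any nonzero linear form otherwise. Fix a unit vector $e$, and set
$$F^\eta=F+\eta\,\ell(z)^pe,\qquad \Gamma=p\kappa_*\gamma_-.$$
The number $\Gamma$ is not a decay rate of the law. If $\kappa_*=\kappa$, it exceeds all the rates. If $\kappa_*=1$, equality would give an integer relation among the eigenvalues.

We claim that for small $\eta>0$, the law $F^\eta$ has a trajectory with
$$|\xi^\eta(t)-\xi(t)|\le C\eta e^{-\Gamma t},\qquad t\ge0. \tag{13}$$
In an eigenbasis of $DX(0)$, the difference $w=\xi^\eta-\xi$ must solve $w_j'=\lambda_jw_j+H_j(t,w)$, where $H(t,0)=O(\eta e^{-\Gamma t})$. Consider the integral equations
$$w_j(t)=\int_{t_j}^te^{\lambda_j(t-t')}H_j(t',w(t'))\,dt',\qquad t\ge t_0,$$
where $t_j=\infty$ if $|\operatorname{Re}\lambda_j|<\Gamma$, and $t_j=t_0$ otherwise.

In the norm $\sup_{t\ge t_0}e^{\Gamma t}|w(t)|$, the $j$-th integral operator has norm at most $|\Gamma+\operatorname{Re}\lambda_j|^{-1}$. On the unit ball, $H$ has Lipschitz constant $O(e^{-\gamma_-t_0})$. For large $t_0$ and small $\eta$, the contraction principle gives a real solution of norm $O(\eta)$. Continuing it backward to $t=0$ proves (13).

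**Step 2: hiding the perturbation in the renderer.** Let $\chi$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. For $K\le\infty$, define
$$\Phi(z)=z+\sum_{k\le K}(z_k-z_k^\eta)\,\chi\Big(\frac{z-z_k}{\rho_k}\Big),\qquad G^\eta=G\circ\Phi.$$
The supports are disjoint. By (13), $\|\Phi-\mathrm{id}\|_{C^s}\le CM$, where
$$M=\eta\sup_{k\le K}\tau_k^{\,p\kappa_*-s}(k+1)^{3s}.$$
If $M$ is small, $\Phi$ is a diffeomorphism of $\Omega$ and the perturbed model lies in the given neighborhood. Also $|z_k^\eta-z_k|\le\rho_k/2$ for $k\le K$, so $\Phi(z_k^\eta)=z_k$ for these $k$. For $k>K$ we have $\Phi(z_k)=z_k$. Consequently,
$$G^\eta(z_k^\eta)=G(z_k)\quad(k\le K),\qquad |G^\eta(z_k^\eta)-G(z_k)|\le C\eta\,\tau_k^{p\kappa_*}\quad(k>K). \tag{14}$$

**Step 3: part (ii).** If $s<p\kappa_*$, take $K=\infty$ and a small fixed $\eta$. The series defining $\Phi$ converges in $C^s$. Each of its terms vanishes near $0$, so $DG^\eta(0)=DG(0)$. By (14), all noiseless frames agree.

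**Step 4: part (i).** If $s>p\kappa_*$, take
$$K=\min(T,k_\sigma),\qquad \eta=c_0\,\tau_K^{\,s-p\kappa_*}(K+1)^{-3s}.$$
Then $M=c_0$, which we choose small. Moreover $\tau_K^s\asymp\varepsilon_*$ and $K\asymp\log(1/\varepsilon_*)$. The two renderers agree near $0$, so they have the same calibration.

If $K=T$, the two models give the same distribution of observations. Otherwise $\tau_K^s\le\sigma$, and (14) bounds the Euclidean distance between their mean videos by
$$C\eta\,\tau_K^{p\kappa_*}\le C\sigma(K+1)^{-3s}=o(\sigma).$$
The total variation distance between the two Gaussian distributions thus tends to zero.

Put $h=\|F^\eta-F\|_p\asymp\eta$. No estimate lies within distance less than $h/2$ of both laws. For any estimator, the probabilities of an error of at least $h/2$ under the two models therefore sum to at least $1-o(1)$. Since
$$\eta\asymp\varepsilon_*^{\,1-p\kappa_*/s}\log^{-3s}(1/\varepsilon_*),$$
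the claim follows. ∎
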